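# How Much Unfolding Does a Finite Automaton Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomly labeled automaton with $n$ states and random transitions, $O(\log n)$ fixed strings suffice to identify the current state. We ask whether a teacher can give this property to an arbitrary automaton by unfolding it, and how many states this takes. For fixed input and output alphabets and two labels, the answer is $\Theta(n)$ states if the labels are carefully chosen and $\Theta(n\log\log n)$ states if they are random. Learning the whole automaton needs less unfolding than identifying its states. Every automaton has an unfolding with $O(n)$ states that, with two random labels, can be learned in polynomial time using $O(n\log n)$ label queries. Both bounds are optimal.

## 1 Introduction

A simple way to learn a finite automaton is to search its transition graph, recognizing each state by its responses to a fixed set of strings. For an arbitrary automaton, no small set of strings may be adequate.

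Random labels on the states help. Trakhtenbrot and Barzdin' [10] and Freund et al. [3] showed that strings of logarithmic length then suffice, although there are polynomially many such strings. If the transitions are also random, $O(\log n)$ strings suffice. This goes back to Korshunov [6] and is proved using signature paths by Angluin, Becerra-Bonache, Dediu and Reyzin [2, Theorem 7].

Angluin et al. also introduced a teacher who may **unfold** an automaton, replacing it by a larger one with the same output behavior before it is labeled. For fixed alphabets they obtain three results.

- With $O(n\log n)$ states and two careful labels, $O(n\log n)$ queries suffice (Proposition 3).
- For strongly connected automata, the same query bound holds with $O(n)$ states and a constant number of careful labels (Corollary 2).
- With $O(n\log n)$ states and two random labels, $O(n\log^2 n)$ queries suffice (Theorem 6).

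We know of no later improvement of these bounds. There is also an older literature on augmenting machines to make them testable [4, 5], in which the designer chooses any additional outputs.

In this paper we connect unfolding with random structure. Can every automaton be unfolded so that, as in a random automaton, $O(\log n)$ fixed strings identify its states? How many states are needed? Does it matter whether the teacher chooses the labels?

With two random labels, $O(n\log\log n)$ states suffice, and the strings can be chosen with no knowledge of the automaton (Theorem 1). Below this order there is an abrupt change: with $(n\log\log n)/40$ states, identification may require $n^{\Omega(1/\log\log n)}$ strings (Theorem 2). With two careful labels, $O(n)$ states suffice (Theorem 3).

Finally, a learner can recover from failing to identify a few states. This gives $O(n)$ states, two random labels and $O(n\log n)$ queries for every automaton (Theorem 4), improving all three results above.

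## 2 Preliminaries

A finite automaton $M$ has at most $n$ states, an initial state $q_0$, an input alphabet $X$ of size $k\ge2$, and an output from $Y$ at each state, where $|Y|\geq 2$. We write $qx$ for the state reached from $q$ on the string $x$. Two states are **equivalent** if every string leads from them to equal outputs.

The alphabets are fixed, and constants may depend on them. We fix a symbol $a\in X$, take logarithms to base 2, and assume that $n$ is large.

A **closed component** is a strongly connected component of the transition graph that no edge leaves. An automaton is $c$**-concentrating** in the sense of [2] exactly when it has at most $c$ closed components. Minimization increases neither $n$ nor $c$, so in our upper bounds $M$ is minimal.

**Proposition 1.** *A minimal automaton with at most $n$ states has $O(n\log\log n/\log n)$ closed components.*

*Proof.* By minimality, at most $s^{ks}|Y|^s$ closed components have exactly $s$ states. Let $s_1=\lfloor \log n/(3k\log\log n)\rfloor$. At most $\sqrt n$ closed components have size at most $s_1$, and at most $n/s_1$ are larger. $\square$

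### 2.1 Unfoldings and Signatures

An **unfolding** of $M$ is any automaton with the same output as $M$ on every string. Ours will be **covers**: each state lies **above** a state of $M$, and this map preserves the initial state, outputs and transitions. A closed component of a cover maps onto a closed component of $M$.

A **labeling** assigns 0 or 1 to each state of the unfolding. In a **random labeling** these bits are independent and uniform, and are drawn after the unfolding is fixed. A **label query** on $x$ returns the output and label of the state reached by $x$.

The learner knows $X$, $Y$, $n$ and the teacher's strategy, and must find the output behavior of $M$. This requires $\Omega(n\log n)$ queries [2, Proposition 1]. That bound counts output behaviors, so it allows unfolding. By fixing the random choices, it also applies to learners that succeed with probability $1/2$.

For a finite set $W$ of strings, the **signature** of a state $z$ is the list of labels of $zw$ for $w\in W$. We say that $W$ **identifies states** if states with equal signatures are equivalent.

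**Proposition 2.** *If $W$ identifies states and at most $S$ signatures occur, a learner given $W$ needs at most $(kS+1)(|W|+1)$ label queries.*

*Proof.* Starting with the empty string, obtain the output and signature of each string considered. If the signature is new, make the string its representative and consider its $k$ extensions. Direct each transition to the representative of its signature. That representative is equivalent to the true successor, so the resulting automaton has the right outputs by induction on the input length. $\square$

## 3 Unfolding Finite Automata

We construct three successive covers. The first has small in-degree, the second keeps pairs of states from merging, and the third spreads random walks over many states.

### 3.1 Keeping States Apart

We begin with a version of Lemma 1 of [2] that controls closed components.

**Lemma 1.** *$M$ has a cover $M_0$ with at most $2n$ states, in-degree at most $2k$, and exactly one closed component above each closed component of $M$.*

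*Proof.* We make $n_r$ copies of each state $r$. Let $I_r=\sum_{(p,b):\,pb=r}n_p$. Start with every $n_r=1$, and increment $n_r$ whenever $I_r>2kn_r$. Throughout, $n_r-1\le I_r/(2k)$. Since $\sum I_r=k\sum n_r$, we have $\sum n_r\le 2n$, and the process stops. Now distribute the $I_r$ incoming edges evenly among the copies of $r$.

Suppose two closed components $A$ and $B$ lie above the same closed component. Choose $p\in A$ and $p'\in B$ above the same state, and exchange the targets of their $a$ transitions. This preserves in-degrees and the covering property.

Within $A$, every state can reach $p$, and can be reached from the old target $pa$, without using the exchanged edge. The same holds in $B$. Hence $A\cup B$ becomes one closed component, and no other closed component is created or changed. Repeat as long as possible. $\square$

The next construction combines state splitting, familiar from symbolic dynamics [7], with a counter modulo 8. When two walks meet, the counter records a hash of their incoming edges, using the next input symbol as the key.

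**Lemma 2.** *$M$ has a cover $M_1$ with $N\le32kn$ states, in-degree at most $2k$, and at most 8 closed components above each closed component of $M$, such that the following hold.*

*(a) For distinct states $p,q$, a uniformly random infinite string has, with probability at least $1/3$, no prefix $x$ with $px=qx$.*

*(b) There are at most $16n$ states of the form $qa$. If $qa=q'a$, then $q$ and $q'$ are equivalent.*

*Proof.* Let $h=\lfloor\log k\rfloor$. Choose a set $I$ of $2k$ vectors in $\mathbb Z_8^h$, and a map $\beta:X\to\{0,1\}^h$ under which every vector has one or two preimages. Give each edge $(r,b)$ of $M_0$ an index $\iota(r,b)\in I$, with different indices for edges entering the same state.

The states of $M_1$ are the triples $(r,i,g)$ with $r$ in $M_0$, $i\in I$ and $g\in\mathbb Z_8$. Such a triple lies above $r$, and
$$(r,i,g)\,b=\bigl(rb,\ \iota(r,b),\ g+\langle i,\beta(b)\rangle\bigr).$$
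Any triple above the initial state may be taken as initial.

The target of a transition determines $r$ and $b$, and together with $i$ it determines $g$. This gives the in-degree bound. Also, $(r,i,g)a$ takes at most 8 values for each $r$, which gives (b). For a fixed $r$ in a closed component of $M_0$, every closed component above it contains one of those 8 values. This gives the bound on components.

For (a), the two walks cannot merge before their first coordinates agree. Consider the first time they agree, with states $(r,i,g)$ and $(r,j,g')$. These states are distinct: either no step has been taken, or the walks entered $r$ on different edges and $i\ne j$.

After the next symbol $b$, the first two coordinates agree forever, and the difference of the counters remains
$$g-g'+\langle i-j,\beta(b)\rangle.$$
If $i=j$, this is nonzero. Otherwise, pair the vectors of $\{0,1\}^h$ by flipping a coordinate in which $i$ and $j$ differ. The expression vanishes on at most one vector of each pair, and therefore for at most $2/3$ of the symbols $b$. $\square$

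### 3.2 Spreading Random Walks

Let $\kappa$ be the least integer with $(20/21)^\kappa\le 1/(64|Y|)$, and set
$$\rho=\lceil\log n\rceil,\qquad t=\max(1000,2\kappa)\,\rho,\qquad m=\lceil\log(400kt)\rceil,\qquad \epsilon=\frac1{1000\,t\,m\,k^{\rho}}.$$

A **test string** $w$ is generated by repeatedly either stopping, with probability $\epsilon$, or appending a uniformly random symbol. Its expected length is polynomial in $n$, and $\Pr[|w|<m]\le m\epsilon$. Hence $t$ independent test strings all have length at least $m$ with probability $1-o(1)$. By Lemma 2, $\Pr[pw\ne qw]\ge1/3$ for distinct states $p,q$ of $M_1$.

We will use the following minimum principle twice.

**Lemma 3.** *Let $\theta\geq0$, and let $F$ be a real function on the states of a finite automaton such that $F(p)\ge \frac1k\sum_bF(pb)-\theta$ for every $p$. If $r$ minimizes $F$, then $F(rx)\le F(r)+2\theta k^{|x|}$ for every $x$.*

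*Proof.* The function $e=F-F(r)$ is nonnegative, so $e(pb)\le k(e(p)+\theta)$ for every $p$ and $b$. Thus $e(rx)\le\theta(k+\dots+k^{|x|})\le 2\theta k^{|x|}$. $\square$

A **small component** is a closed component of $M_1$ with fewer than $\rho$ states. Suppose that each small component $A$ is assigned an integer $t_A$ with $1\le t_A\le t$. Put $t(r)=t_A$ for $r\in A$, and $t(r)=t$ for states outside the small components.

**Lemma 4.** *$M_1$ has a cover $M_2$ with $O(n+\sum_A t_A)$ states, and a designated state $\hat p$ above each $p$, such that the following hold.*

*(a) If $z$ lies above $p$ and $|x|\ge m$, then $zx=\hat px$.*

*(b) For every $p$, and every $z$ above $r$, $\Pr[\hat pw=z]\le 1/(100\,t(r))$.*

*Proof.* Let $G(p,r)=\Pr[pw=r]$ and $\mu(r)=G(r,r)$. By considering the first visit to $r$, we have $G(p,r)\le\mu(r)$. Also $G(p,r)\le\epsilon+\frac1k\sum_bG(pb,r)$. Lemma 3, applied to $-G(\cdot,r)$, gives
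$$\mu(r)\le G(q,r)+1/\rho\quad\text{whenever } q=rx \text{ with } |x|\le\rho. \tag{1}$$

Let $r$ lie outside the small components. If $r$ reaches at least $\rho$ states, it reaches $\rho$ states within $\rho$ steps. Averaging (1) over them gives
$$\mu(r)\le\frac1\rho+\frac1\rho\sum_qG(q,r).$$
Otherwise $r$ reaches a state $q$ of a small component within $\rho$ steps. Then $G(q,r)=0$, and the same bound holds. For $r$ in a small component $A$, we apply (1) with one fixed $q\in A$. Since $\sum_rG(q,r)=1$, summing gives
$$\sum_{r\text{ outside small components}}\mu(r)\le\frac{2N}\rho,\qquad\qquad \sum_{r\in A}\mu(r)\le2. \tag{2}$$

The cover will remember a recent part of the walk, as in the string matching automaton of Aho and Corasick [1]. Write $(r,x)$ for the path that starts at $r$ and reads $x$. Call it a **context** if $x$ is empty or
$$k^{|x|}\le400k\,t(r)\mu(r).$$
Prefixes of contexts are contexts, and every context has length at most $m$. At most $800k\,t(r)\mu(r)$ nonempty contexts start at $r$. By (2) and $t=O(\rho)$, there are $O(n+\sum_At_A)$ contexts in all.

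The states of $M_2$ are the contexts, with $(r,x)$ above $rx$. The state $\hat p$ is the empty path at $p$, and $\hat q_0$ is initial. On input $b$, the state $(r,x)$ moves to the longest suffix of the path $(r,xb)$ that is a context. Because contexts are closed under prefixes, induction shows that input $y$ takes $(r,x)$ to the longest suffix of $(r,xy)$ that is a context. This proves (a).

For (b), let $z=(r',x)$ with $r'x=r$, and suppose $\hat pw=z$. One possibility is $w=x$, which has probability at most $\epsilon$. Otherwise the walk ends with a path $(q,bx)$ that is not a context, where $qb=r'$. For each such edge $(q,b)$, this has probability at most
$$G(p,q)\,k^{-|x|-1}\le\mu(q)\,k^{-|x|-1}<\frac1{400k\,t(q)}.$$
There are at most $2k$ such edges, and $t(q)\ge t(r)$ because $q$ reaches $r$. The total is at most $\epsilon+1/(200\,t(r))\le1/(100\,t(r))$. $\square$

Given a labeling of $M_2$, a string $x$ **separates** states $p,q$ of $M_1$ if $\hat px$ and $\hat qx$ have different labels. The next lemma uses the familiar idea of exposing a fresh random label [3, 10].

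**Lemma 5.** *Let $u$ be a positive integer, and let $U$ be a set of states of $M_1$ with $t(r)\ge u$ on $U$. Label the states above $U$ randomly, and fix all other labels. Suppose that, with probability at least $\varphi$, the states $pw$ and $qw$ are distinct and at least one lies in $U$. Then the probability that none of $u$ independent test strings separates $p$ and $q$ is at most $(1-\varphi/2+1/50)^u$.*

*Proof.* Reveal the tests one at a time, together with the labels at their two endpoints. Before each test, fewer than $2u$ labels above $U$ have been revealed. By Lemma 4(b), the probability that either new endpoint carries one of them is at most $2\cdot2u/(100u)=1/25$.

Thus, with conditional probability at least $\varphi-1/25$, the endpoints are distinct and one has an unrevealed random label. Their labels then differ with probability $1/2$. $\square$

For $\varphi=1/3$, the bound is at most $(6/7)^u$.

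## 4 Identifying States

Throughout this section, $W=\{aw_1,\dots,aw_t\}$, where the $w_i$ are independent test strings. Its distribution does not depend on $M$.

### 4.1 Labels Randomly Chosen

**Theorem 1.** *Every automaton with $n$ states has an unfolding with $O(n\log\log n)$ states such that, with probability $1-o(1)$ over $W$ and a random labeling, $W$ identifies states and the learner of Proposition 2 uses $O(n\log n)$ queries. For a $c$-concentrating automaton, $O(n+c\log n)$ states suffice.*

*Proof.* Take $t_A=t$ for every small component. There are at most $8c$ of these, so $M_2$ has $O(n+c\log n)$ states. Proposition 1 gives the general bound.

Apply Lemma 5 with $U$ the set of all states and $\varphi=1/3$. With probability at least $1-N^2(6/7)^t-tm\epsilon=1-o(1)$, every two states of $M_1$ are separated by some $w_i$, and all $|w_i|\ge m$.

In this event, Lemma 4(a) shows that the signature of a state above $q$ depends only on $qa$, and different values of $qa$ give different signatures. By Lemma 2(b), $W$ identifies states and at most $16n$ signatures occur. The learner uses at most $(16kn+1)(t+1)$ queries. $\square$

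In particular, $O(n)$ states suffice for strongly connected automata. In general the factor $\log\log n$ is necessary, even if the strings are chosen adaptively and with full knowledge of the labeled automaton.

**Theorem 2.** *Let $1\le\lambda\le(\log\log n)/40$. There is an acceptor with at most $n$ states for which every unfolding with at most $\lambda n$ states has the following property, with probability $1-o(1)$ over a random labeling. Any procedure that determines an unknown reachable state up to equivalence, from outputs and labels of strings applied at that state, needs at least $n^{1/(32\lambda)}/6-1$ queries in the worst case.*

*Proof.* We use input symbols 0 and 1; any others act as 0. Let $s=\lfloor\log n/(32\lambda)\rfloor$. The bound on $\lambda$ implies $s^s\ge n$ for large $n$.

For a password $v\in\{0,1\}^s$ and a function $f:\{1,\dots,s\}\to\{1,\dots,s\}$, define a component $A(v,f)$ on states $p_0,\dots,p_s,r_1,\dots,r_s$. Only $p_s$ is accepting.

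- For $i<s$, the symbol $v_{i+1}$ takes $p_i$ to $p_{i+1}$, and the other symbol takes it to $p_0$.
- The state $p_s$ goes to $r_1$ on 0 and to $p_0$ on 1.
- The state $r_i$ goes to $r_{i+1}$ on 0, where $r_{s+1}$ means $p_0$, and to $r_{f(i)}$ on 1.

This component is strongly connected, and every string accepted from $p_0$ ends in $v$. For $i<j$, the string $0^{s+1-j}v$ is accepted from $r_j$ but not from $r_i$.

Different components contain no equivalent states. Indeed, an equivalence between states of $A(v,f)$ and $A(v',f')$ forces their accepting states to be equivalent. Hence their states $p_0$ are equivalent, and so are their states $r_i$ for each $i$. The former gives $v=v'$. The latter gives $f=f'$, because the $r_i$ within a component are pairwise inequivalent.

Let $J$ be the largest power of two with $J(2s+2)\le n$, so that $J>n/(8s)$. Choose $J$ different components, using each password $J/2^s$ times. Form $M$ from a complete binary tree whose leaves are their states $p_0$ and whose internal states reject.

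Consider an unfolding with at most $\lambda n$ states. For each component, follow its access string in the unfolding, and take the set of states reachable from that point. These $J$ sets are disjoint, and their average size is less than $8\lambda s$. Call a set **light** if its size is at most $16\lambda s\le\frac12\log n$.

At least half the sets are light. Therefore, for at least a third of the passwords, at least a quarter of the corresponding sets are light. Each such password has at least $J/2^{s+2}\ge n^{0.9}$ light sets.

A light set is labeled entirely with 0 with probability at least $n^{-1/2}$, independently of the others. Except with probability $2^s\exp(-n^{0.4})=o(1)$, each of these passwords has such a set.

We obtain at least $2^s/3\ge n^{1/(32\lambda)}/6$ inequivalent states from which only the label 0 is ever seen. Their passwords differ, so any string is accepted from at most one of them. Answering output 0 and label 0 eliminates at most one of these states per query. $\square$

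### 4.2 Labels Carefully Chosen

A linear unfolding cannot give $\log n$ label bits to every small component. We show that it does not have to. If the states within each component are well separated, then components with different transition structures are automatically separated from each other.

For the rest of the paper, let
$$\sigma=\lceil\log n/\log\log n\rceil,\qquad t_A=\kappa(|A|+\sigma)\le t.$$
By Proposition 1 and Lemma 2, $\sum_At_A=O(n)$, so $M_2$ has $O(n)$ states.

For a fixed labeling, let $d(p,q)$ be the probability that a test string separates $p$ and $q$. This function is symmetric and satisfies the triangle inequality.

Call two small components **similar** if a bijection between them preserves transitions, though not necessarily outputs. A small component $A$ is **good** if $d(p,q)\ge1/10$ whenever $p\in A$ and $q\ne p$ lies in a component similar to $A$, including $A$ itself. Otherwise it is **bad**.

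**Lemma 6.** *Fix all labels except those above a small component $A$, and choose those randomly. Then $A$ is bad with probability at most $2^{-\sigma}$.*

*Proof.* For $p\in A$ and $q\ne p$, Lemma 5 with $U=A$ gives $\mathbb E[(1-d(p,q))^{t_A}]\le(6/7)^{t_A}$. By Markov's inequality,
$$\Pr[d(p,q)<1/10]\le(20/21)^{t_A}.$$

Let $s=|A|$. A component similar to $A$ induces, through a chosen bijection, one of $|Y|^s$ output functions on $A$. Since $M$ is minimal, that function determines the closed component of $M$ below it. By Lemma 2 there are at most $8|Y|^s$ similar components. The union bound gives
$$8s^2|Y|^s(64|Y|)^{-s-\sigma}\le2^{-\sigma}.\qquad\square$$

**Lemma 7.** *If $p\ne q$ both lie in good components, then $d(p,q)\ge1/25$.*

*Proof.* Let the components be $A$ and $B$. If they are similar, this follows from the definition. Suppose they are not similar and that the minimum of $d$ on $A\times B$ is less than $1/25$.

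By Lemma 4(a), every pair $(p,q)$ satisfies
$$d(p,q)\ge\frac1k\sum_bd(pb,qb)-(m+1)\epsilon.$$
Let $R_j$ be the set of pairs reachable within $j$ steps from a fixed minimizing pair, with both coordinates reading the same string. By Lemma 3, every pair in $R_\rho$ has distance less than
$$1/25+2(m+1)\epsilon k^\rho<1/20.$$

Two different pairs in $R_\rho$ cannot share a coordinate. Otherwise the triangle inequality would give two distinct states of one good component at distance less than $1/10$. Hence $|R_\rho|\le|A|<\rho$.

It follows that $R_j=R_{j+1}$ for some $j<\rho$, so $R_\rho$ is closed under transitions. Its projections are then all of $A$ and all of $B$, by strong connectivity. Thus $R_\rho$ is a bijection preserving transitions, a contradiction. $\square$

Call a state $p$ of $M_1$ **safe** if $pw$ lies in a bad component with probability at most $1/24$. This depends only on the labels above small components.

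**Lemma 8.** *Fix the labels above the small components, and choose the others randomly. With probability at least $1-N^2(239/240)^t=1-o(1)$, every two distinct safe states are separated by one of $t$ independent test strings.*

*Proof.* Let $p\ne q$ be safe. With probability at least $1/3-2/24=1/4$, the states $pw$ and $qw$ are distinct and neither lies in a bad component. Hence at least one of the following cases holds.

In the first case, with probability at least $1/8$ they are distinct and at least one lies outside the small components. Apply Lemma 5 with $U$ the set of states outside the small components. All $t$ tests fail with probability at most $(1-1/16+1/50)^t\le(239/240)^t$.

In the second case, with probability at least $1/8$ they are distinct and both lie in good components. Let $y$ be the shortest prefix of $w$ that takes both states into small components. With probability at least $1/8$, this prefix exists and $py,qy$ are distinct states of good components.

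Given $y$, the remainder of $w$ is a fresh test string. By Lemmas 4(a) and 7, $w$ separates $p$ and $q$ with probability at least $\frac18(\frac1{25}-m\epsilon)\ge\frac1{240}$, using only the fixed labels. Again all tests fail with probability at most $(239/240)^t$. A union bound over pairs finishes the proof. $\square$

**Theorem 3.** *Every automaton with $n$ states has an unfolding with $O(n)$ states and a labeling with two labels such that, with probability $1-o(1)$ over $W$, the set $W$ identifies states and the learner of Proposition 2 uses $O(n\log n)$ queries.*

*Proof.* Start with any labeling of $M_2$. Take the small components in turn, and relabel the states above each to make it good, as Lemma 6 permits. The distance between states of $A$ and $B$ depends only on labels above $A\cup B$, so it is unchanged after the later of their two turns. At the end, every small component is good and every state is safe.

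By averaging in Lemma 8, the remaining labels can be fixed so that the $w_i$ separate all pairs with probability $1-o(1)$. Conclude as in Theorem 1. $\square$

## 5 Learning with Linear Unfolding and Random Labels

By Theorem 2, a linear unfolding with random labels may have states that are hard to identify. In $M_2$ there are few of them. The teacher cannot know in advance which they will be, but can supply check sums that repair any small set of missing transitions. These are the usual Reed–Solomon checks [8]. Since the labels are random, the teacher writes them into the structure of the unfolding.

**Theorem 4.** *Every automaton with $n$ states has an unfolding with $O(n)$ states that, when randomly labeled with two labels, can be learned in polynomial time using $O(n\log n)$ label queries, with probability $1-o(1)$. The probability is over the labeling and the learner's random choices.*

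*Proof.* Take $M_2$ as in Section 4.2. The learner will reconstruct the reachable part of $M_1$.

Number its states $1,\dots,N'$ in breadth-first order. Number its transitions $e=1,\dots,kN'$ by source state and input symbol, and let $T_e$ be the target of transition $e$. Let $P$ be the least prime greater than $32k^2n$, and let $E=\lceil4kn/\log n\rceil$.

The teacher's message has two parts. The first has one bit per transition, indicating whether it belongs to the breadth-first tree. This determines $N'$ and an access string $x_j$ for each state $j$. The second consists of the sums
$$\sum_e e^iT_e\bmod P,\qquad 0\le i<E.$$
The message has $O(n)$ bits. By Lemma 9 below, it can be written into the unfolding using $O(n)$ additional states, and read with probability $1-o(1)$ using $O(n\log n)$ queries. Strings containing at least three symbols other than $a$ still reach the same states as in $M_2$.

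The learner reads the message and draws test strings $w_1,\dots,w_t$. A test has fewer than three symbols other than $a$ with probability at most $6\epsilon$. So with probability $1-o(1)$, every test has three such symbols and length at least $m$.

In this event, if $x$ reaches $p$ in $M_1$, querying $xw_1,\dots,xw_t$ returns the labels of $\hat pw_1,\dots,\hat pw_t$. Call this list the signature of $p$. The learner obtains the signatures at all $x_j$ and all $x_jb$, and the outputs at all $x_j$. This takes $O(n\log n)$ queries. It determines every transition whose target has a unique signature among the $N'$ states.

We bound the number of remaining transitions. By Lemma 6 and Markov's inequality, each state is unsafe with probability at most $24\cdot2^{-\sigma}=o(1/\log n)$. With probability $1-o(1)$, there are at most $n/\log n$ unsafe states and, by Lemma 8, the safe states have distinct signatures.

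A signature shared by several states is then shared by at most one safe state. Thus at most $2n/\log n$ states have a nonunique signature. Since $M_1$ has in-degree at most $2k$, at most $E$ transitions remain undetermined.

The learner knows which transitions these are. Subtracting the known terms from the check sums leaves a Vandermonde system of full column rank modulo $P$. Solving it gives the missing targets. $\square$

It remains to show how to send the message.

**Lemma 9.** *Given an automaton with at most $\nu$ states and a message of $\nu$ bits, one can add $O(\nu)$ states, including a new initial state, to obtain an unfolding with the following properties.*

*(a) Every string containing at least three symbols other than $a$ reaches the same state as before.*

*(b) For any labels on the old states, a learner who knows $\nu$ can recover the message in polynomial time using $O(\nu\log\nu)$ queries, with probability $1-o(1)$ over random labels on the new states.*

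*Proof.* There are a constant $\gamma>0$ and binary codes of constant rate that can be encoded, and decoded from any $\gamma$ fraction of errors, in polynomial time [9]. Encode the message with such a code. Repeat each bit $R$ times, where $R$ is a constant with $2^{-R}\le\gamma/2$, and put $H=\lceil2\log\nu\rceil$ zeros in front. Call the result $z_0\dots z_{D-1}$, where $D=O(\nu)$.

There is a $j$ with $1\le j\le\nu$ and $q_0a^\nu=q_0a^{\nu+j}$. Fix $b\ne a$, and for $0\le i<D$ define
$$u_i=a^\nu b\,a^ib,\qquad v_i=a^{\nu+j}b\,a^ib.$$

These strings have $O(\nu)$ distinct prefixes. For each prefix $x$, add a state with the output of $q_0x$. On a symbol $b'$, it goes to the new state for $xb'$ if there is one, and otherwise to the old state $q_0xb'$. The empty prefix is the initial state.

The new states for $u_i$ and $v_i$ have the same output and the same successors. Merge them if $z_i=0$, and keep them distinct if $z_i=1$. The result is an unfolding. Each prefix contains at most two symbols other than $a$, which gives (a).

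To find $j$, the learner tries each $j'\in\{1,\dots,\nu\}$, comparing the labels at $u_i$ and $a^{\nu+j'}ba^ib$ for all $i<H$. For $j'=j$, all comparisons agree. For $j'\ne j$, the second string always reaches an old state, while the $u_i$ reach $H$ distinct new states. All comparisons then agree with probability at most $\nu^{-2}$. So $j$ is found with probability at least $1-1/\nu$, using $O(\nu\log\nu)$ queries.

The learner now compares the labels at $u_i$ and $v_i$ for $i\ge H$. It reads a code bit as 1 if any of its $R$ comparisons disagree. The errors are independent, and each has probability at most $\gamma/2$. By Chebyshev's inequality, the fraction of errors is at most $\gamma$ with probability $1-o(1)$, and decoding succeeds. $\square$

We have not optimized the constants or their dependence on the alphabets. It remains open whether Theorem 4 holds with $(1+o(1))n$ states.
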